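# A Short Proof of the Bounds for Auditing Fairness under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An audit of resource allocation asks how often treatment reaches the people who would be harmed without it. Unobserved confounding leaves this rate unidentified, but Byun et al. (2024) showed that data from before the treatment existed suffice to bound it. Their proof bounds a conditional rate at each covariate value and then reweights the result from one period to the other. In this paper, we show that no reweighting is needed: the hypotheses force the probability of each period to be constant wherever anyone is at risk. Their main theorem then follows from a single displayed inequality, and its positivity hypothesis can be dropped. We also give short proofs of their sensitivity bounds and of their asymptotic normality theorem. The latter requires a correction, because the estimator as printed is inconsistent. We prove it for a ratio estimator built from the same components.

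## 1 INTRODUCTION

One measure of equity in allocating a resource is the *treatment rate among the needy*: the fraction treated among those who would suffer an adverse outcome if left untreated. This fraction cannot be read from data, since treating a person conceals their untreated outcome. The main result of Byun et al. (2024, Theorem 1) bounds it under arbitrary unobserved confounding. It combines outcomes recorded before the resource was available with allocations recorded afterwards.

Their proof has four steps. It applies the two Fréchet inequalities given the covariates, divides by the conditional risk, transfers the resulting ratio between periods, and uses Bayes' rule on each of three terms to cancel the risk again. Their Appendix A.4 gathers the last step into one importance weight, which gives the shortest earlier argument we know. In both versions, most of the work is a change of measure, and the division requires positive risk everywhere.

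We show that the change of measure can be removed. The two stability assumptions give two formulas for the same probability, and comparing them shows that the periods have proportional covariate distributions on the at-risk population. What remains is that the treated needy can outnumber neither the treated nor the needy. This gives the upper bound, and the lower bound is the upper bound for the untreated. Appendix A.1 contains the whole proof, which uses only basic properties of conditional expectation.

We also revisit their other two theorems, keeping the original numbering. The sensitivity bounds (Theorem 3) follow from the same observation. For asymptotic normality (Theorem 2), one Taylor expansion replaces all of the influence function and remainder calculations. That theorem is false for the estimator as printed (Section 5.2), so we prove a corrected version under the same rate conditions.

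## 2 RELATED WORK

**Fairness and Causality** The target is the opportunity rate of Mishler et al. (2021). The two-period design, the bounds, and the individual bias-corrected terms below are due to Byun et al. (2024). Kallus et al. (2022) bound disparities by combining two datasets that are assumed to come from one population. We show that the two-period design reduces to such a setting. The reduction is an elementary variant of the intersection property of conditional independence (see Peters, 2015), which we have not seen applied to these bounds.

**Partial Identification and Inference** The inequality underlying the bounds is classical (Fréchet, 1935), and averaging it over covariates is standard (Kallus, 2022; Semenova, 2023; Ji et al., 2023). Our treatment of the minimum in Theorem 2 is the margin argument of Audibert and Tsybakov (2007), as used by Luedtke and van der Laan (2016), Kallus (2022), Levis et al. (2023), and Semenova (2023). In particular, Semenova selects among conditionally unbiased scores and estimates the numerator of a ratio separately, as we do. Sample splitting is used as in Chernozhukov et al. (2018). We claim none of these devices as new.

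## 3 PRELIMINARIES

**Notation** Let $X$ denote covariates, and let the treatment $T$, adverse outcome $Y$, and period $D$ be binary. Write $U=Y(0)$ for the untreated potential outcome, so that the needy are those with $U=1$. Define
$$g=P(D=0\mid X),\qquad \pi=P(T=1\mid D=1,X),\qquad \mu=P(Y=1\mid D=0,X).$$
Where a conditioning period has probability zero given $X$, the corresponding function may take any value in $[0,1]$. Let $S=(1-D)Y$ and
$$p=P(Y=1,D=0)=E[S]=E[g\mu].$$
Relations between functions of $X$ hold almost surely, and $\|\cdot\|$ is the $L^2(P)$ norm.

**Observed Data and Subgroups** Before availability ($D=0$), nobody is treated and we observe $(X,Y)$. After availability ($D=1$), we observe $(X,T)$. Byun et al. work within groups $G$ determined by $X$, and suppress $G$ when stating their bounds. We follow this convention, so $P$ is the law within a fixed group. It may also be the pooled law whenever Assumption 2 below holds for that law (see Section 5.1).

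## 4 ANALYSIS OF INEQUITY

### 4.1 Target and Assumptions

**Definition 1** (Treatment Rate Among the Needy). $\tau=P(T=1\mid U=1,D=1)$.

For $\tau$ and its bounds to be defined, we need $P(U=1,D=0)>0$ and $P(U=1,D=1)>0$, which we assume throughout. The following are Assumptions 2–4 of Byun et al. None of them involves $T$.

**Assumption 1** (Consistency). If $D=0$, then $Y=U$.

**Assumption 2** (Covariate Stability). $X\perp D\mid U=1$.

**Assumption 3** (Stable Baseline Risk). $U\perp D\mid X$.

### 4.2 Partial Identification under Arbitrary Unmeasured Confounding

To see how the assumptions interact, suppose that 40% of needy patients come from the earlier period. By Assumption 2, the figure is 40% among the needy of every covariate stratum. By Assumption 3, the needy of a stratum are divided between periods just as the whole stratum is. So every stratum containing needy patients is divided 40/60, and weighting these strata by either period gives the same ratios.

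**Theorem 1** (Bounds under arbitrary unmeasured confounding). *Under Assumptions 1–3, $\psi^l\le\tau\le\psi^u$, where*
$$\psi^l=E\left[\max\left\{\frac{g(\pi+\mu-1)}{p},\,0\right\}\right],\qquad \psi^u=E\left[\min\left\{\frac{g\pi}{p},\,\frac{g\mu}{p}\right\}\right].$$

The proof is in Appendix A.1. This is Theorem 1 of Byun et al. without their hypothesis that $P(U=1\mid D=1,X)>0$.

When risk is positive everywhere, the proof shows that $g$ is constant. Assumptions 2 and 3 together are then equivalent to $D\perp(X,U)$, and the theorem reads
$$\frac{E[\max\{\pi+\mu-1,0\}]}{E[\mu]}\le\tau\le\frac{E[\min\{\pi,\mu\}]}{E[\mu]}.$$
The causal graph that Byun et al. offer as a sufficient condition has this independence. We now see that every model satisfying their hypotheses has it.

**Estimation of the bounds** We treat all bounds together. Put $\eta=(\pi,\mu)$, fix twice continuously differentiable functions $h_1,\dots,h_J$ on $[0,1]^2$, and define
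$$\theta_j=\frac{g\,h_j(\eta)}{p},\qquad \psi=E\big[\min_j\theta_j\big],\qquad d=d(X)\in\arg\min_j\theta_j.$$
The choice $(h_1,h_2)=(\pi,\mu)$ gives $\psi^u$, and $(1-\pi-\mu,\,0)$ gives $-\psi^l$. With $h_j$ and its derivatives evaluated at $\eta$, let
$$F_j=(1-D)\big\{h_j+(Y-\mu)\,\partial_\mu h_j\big\}+D\,\frac{g}{1-g}\,(T-\pi)\,\partial_\pi h_j. \tag{1}$$
Up to sign and the factor $1/p$, these are the summands that Byun et al. derive case by case in their Appendices A.7, A.8 and A.11.

Hats denote plug-in versions using estimates $\hat\pi,\hat\mu,\hat g\in[0,1]$ and $\hat p>0$ from an independent training sample. In particular, $\hat d(X)$ minimizes $\hat\theta_j(X)$. Writing $P_n$ for the average over $n$ i.i.d. observations, our estimator is
$$\hat\psi=\frac{P_n\hat F_{\hat d}}{P_nS}. \tag{2}$$

**Asymptotics for nonsmooth bounds** We keep the margin condition of Byun et al.

**Assumption 4** (Margin). There are $C,\alpha>0$ such that $P(\min_{j\ne d}\theta_j-\theta_d\le t)\le Ct^\alpha$ for all $t\ge0$.

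Holding the training sample fixed, define the plug-in error and the componentwise bias by
$$\varepsilon=\max_j\|\hat\theta_j-\theta_j\|_\infty,\qquad b=\max_jE\big|E[\hat F_j\mid X]-p\theta_j\big|.$$

**Theorem 2** (Asymptotic normality, corrected). *Suppose that Assumption 4 holds, $p>0$, and $g,\hat g\le1-\delta$ for a constant $\delta>0$. Then*
$$\hat\psi-\psi=O_P\big(\varepsilon^{1+\alpha}+b+n^{-1/2}\big),\qquad b\lesssim\|\hat g-g\|\,\|\hat\pi-\pi\|+\|\hat\eta-\eta\|^2,$$
*where the last term is absent if every $h_j$ is affine. If also $\hat\pi,\hat\mu,\hat g$ are $L^2$-consistent and $\varepsilon^{1+\alpha}+b=o_P(n^{-1/2})$, then*
$$\sqrt n\,(\hat\psi-\psi)\rightsquigarrow N(0,\sigma^2),\qquad \sigma^2=\operatorname{Var}(F_d-\psi S)/p^2.$$
*In particular, this holds if $\hat\pi,\hat\mu,\hat g$ converge at rate $o_P(n^{-1/4})$ and $\varepsilon^{1+\alpha}=o_P(n^{-1/2})$.*

The proof is in Appendix B. It does not use Assumptions 1–3, so $g$ may vary here. The condition $g,\hat g\le1-\delta$ is our explicit form of the boundedness requirement in Appendix B of Byun et al. Their lower bounds on $\mu$ and $g$ are not needed.

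### 4.3 Sensitivity Analysis under Bounded Confounding

The bounds narrow if need has only a limited effect on treatment given $X$.

**Definition 2.** Let $t_u=P(T=1\mid U=u,D=1,X)$. Confounding is *bounded by* $\gamma\ge1$ if $t_1/\gamma\le t_0\le\gamma t_1$ wherever both are defined.

For $a>0$, let $H_a=a\pi\mu/(1-\mu+a\mu)$.

**Theorem 3** (Bounds with $\gamma$). *Under Assumptions 1–3, if confounding is bounded by $\gamma$, then*
$$\frac{E[g\max\{\pi+\mu-1,\,0,\,H_{1/\gamma}\}]}{p}\le\tau\le\frac{E[g\min\{\pi,\,\mu,\,H_\gamma\}]}{p}.$$

The proof is in Appendix A.2. This is the form given in Appendix A.5 of Byun et al., whose main text omits the factor $g\mu/p$ from the terms involving $\gamma$. Since $H_a$ is smooth on $[0,1]^2$, Theorem 2 covers these bounds with no further calculation.

## 5 EXAMPLES

Two exact calculations explain the subgroup convention and the change of estimator.

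### 5.1 Pooling across Groups

Let $X=G$ be uniform on $\{1,2\}$, with $U\equiv1$, $g(1)=1/4$, $g(2)=3/4$, and $T=D\cdot1\{X=1\}$. All assumptions hold within each group. In the pooled population, however, $\tau=3/4$ while $\psi^l=\psi^u=1/4$. Assumption 2 must therefore hold in the population being audited, which is also how the original proof uses it.

### 5.2 The Estimator as Printed

Take $(h_1,h_2)=(\pi,\mu)$. Byun et al. estimate $\psi^u$ by averaging an estimate of $\theta_d+\lambda_d$, where $\lambda_j$ is the influence function of $E[\theta_j]$. In our notation, their formulas simplify to
$$\lambda_1=(F_1-E[\theta_1]\,S)/p,\qquad\lambda_2=0.$$
Each $\lambda_j$ has mean zero. Their proof needs $\lambda_{d(X)}$ to have mean zero, and this does not follow.

**Proposition 1.** *Suppose $\mu>0$ and $0<g\le1-\delta$, and let $r=\pi/\mu$. With all nuisance quantities known exactly,*
$$P_n(\theta_d+\lambda_d)\to\psi^u+\operatorname{Cov}\big(r,\,1\{r<1\}\mid S=1\big)\quad\text{almost surely},$$
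*where ties are resolved as $d=2$. The limit is strictly below $\psi^u$ whenever $0<P(r<1\mid S=1)<1$.*

The proof is in Appendix A.3. For example, let $X,D,U$ be independent fair bits. When $D=1$ and $X=0$, treat half of the needy and nobody else. When $D=1$ and $X=1$, treat all of the needy and half of the others. Then $g=\mu=1/2$, $\theta_2=1$, and $\theta_1=r\in\{1/2,3/2\}$. The margin and rate conditions all hold, and $\tau=\psi^u=3/4$, yet the printed estimator converges to $1/2$.

This concerns the published formula only. We have not examined the accompanying software and draw no conclusion about the empirical findings.

## 6 DISCUSSION

The main theorem of Byun et al. rests on two facts: its assumptions balance the periods on the at-risk population, and an intersection is no larger than either of its sets. The first fact also matters in practice. With positive risk, the assumptions imply $X\perp D$ within each group, which an auditor can test. If the test fails, the inequality in (4) below remains valid, since it does not use Assumption 2. Both bounds then hold with $g/p$ replaced by $(1-g)/E[(1-g)\mu]$, and they are identified provided $g>0$.

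## A Proofs of the Bounds and Additional Statements

### A.1 Proof of Theorem 1

**Theorem 1** (restated). *Under Assumptions 1–3, $\psi^l\le\tau\le\psi^u$.*

*Proof.* By Assumptions 1 and 3, $g\mu=P(D=0,U=1\mid X)=g\,E[U\mid X]$. The bounds ignore $\mu$ where $g=0$, so we may take $\mu=E[U\mid X]$. By Assumption 2, the same probability equals $c\mu$, where $c=P(D=0\mid U=1)\in(0,1)$. Hence
$$g=c\quad\text{wherever }\mu>0. \tag{3}$$

The product $DTU$ is at most $DT$ and at most $DU$, whose means given $X$ are $(1-g)\pi$ and $(1-g)\mu$. Therefore
$$\tau=\frac{E[DTU]}{E[DU]}\le\frac{E[(1-g)\min\{\pi,\mu\}]}{E[(1-g)\mu]}=\frac{E[g\min\{\pi,\mu\}]}{E[g\mu]}=\psi^u. \tag{4}$$
The middle equality holds by (3), since all four integrands vanish where $\mu=0$.

No assumption involves $T$, so (4) also applies to $1-T$. Since $\min\{1-\pi,\mu\}=\mu-\max\{\pi+\mu-1,0\}$, it gives $1-\tau\le1-\psi^l$. ∎

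### A.2 Proof of Theorem 3

*Proof.* Take $\mu=E[U\mid X]$ as above. Let $q=E[TU\mid D=1,X]$, with $q=0$ where $\mu=0$. By (3),
$$\tau=\frac{E[(1-g)q]}{E[(1-g)\mu]}=\frac{E[gq]}{p}.$$
It remains to bound $q$ pointwise. Where $\mu=0$, both claimed bounds on $q$ are zero. Elsewhere, $\max\{T+U-1,0\}\le TU\le\min\{T,U\}$ gives $\max\{\pi+\mu-1,0\}\le q\le\min\{\pi,\mu\}$.

If $\mu=1$, then $q=\pi=H_\gamma=H_{1/\gamma}$. If $0<\mu<1$, then $q=\mu t_1$ and $\pi=\mu t_1+(1-\mu)t_0$, so Definition 2 gives
$$t_1\{\mu+(1-\mu)/\gamma\}\le\pi\le t_1\{\mu+\gamma(1-\mu)\}.$$
Multiplying by $\mu$ and solving for $q$ gives $H_{1/\gamma}\le q\le H_\gamma$. ∎

### A.3 Proof of Proposition 1

*Proof.* By the law of large numbers, the limit is $\psi^u+E[1\{r<1\}\lambda_1]$. Since $E[F_1\mid X]=g\pi$ and $E[S\mid X]=g\mu$, we have $E[\lambda_1\mid X]=\theta_2\,(r-E[\theta_1])$. The function $\theta_2$ is the density of the law of $X$ given $S=1$ with respect to the law of $X$. Hence $E[\theta_1]=E[r\mid S=1]$, and the extra term is the stated covariance. With $a=P(r<1\mid S=1)\in(0,1)$, it equals
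$$a(1-a)\big(E[r\mid r<1,S=1]-E[r\mid r\ge1,S=1]\big)<0.\qquad∎$$

## B Margin-based Analysis and Asymptotic Normality

*Proof of Theorem 2.* Expectations are taken with the training sample fixed. Write $F=F_d$ and $\hat F=\hat F_{\hat d}$. The expression (1) is bounded and Lipschitz in $(\pi,\mu,g)\in[0,1]^2\times[0,1-\delta]$.

**Part 1:** (Bias) Since $(1-g)\hat g/(1-\hat g)=g+(\hat g-g)/(1-\hat g)$,
$$E[\hat F_j\mid X]=g\big\{h_j(\hat\eta)+\nabla h_j(\hat\eta)\cdot(\eta-\hat\eta)\big\}+\frac{(\hat g-g)(\pi-\hat\pi)}{1-\hat g}\,\partial_\pi h_j(\hat\eta).$$
By Taylor's theorem, the term in braces is $h_j(\eta)+O(|\hat\eta-\eta|^2)$, with no remainder when $h_j$ is affine. As $gh_j(\eta)=p\theta_j$, the Cauchy–Schwarz inequality gives the bound on $b$.

**Part 2:** (Selection) From $\hat\theta_{\hat d}\le\hat\theta_d$ we get $0\le\theta_{\hat d}-\theta_d\le2\varepsilon$. Assumption 4 then gives $P(\hat d\ne d)\le C(2\varepsilon)^\alpha$. Because $\hat d$ is a function of $X$,
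$$|E\hat F-p\psi|\le Jb+p\,E[\theta_{\hat d}-\theta_d]\le Jb+C(2\varepsilon)^{1+\alpha}. \tag{5}$$

**Part 3:** (Limit) By the law of large numbers, $P_nS\to p>0$. Whenever $P_nS>0$, definition (2) gives
$$(P_nS)(\hat\psi-\psi)=(P_n-P)(\hat F-\psi S)+(E\hat F-p\psi). \tag{6}$$
The first term on the right is a centered average of bounded, conditionally i.i.d. variables, so it is $O_P(n^{-1/2})$. Together with (5), this proves the error bound.

Under the additional hypotheses, boundedness and the Lipschitz property give
$$\|\hat F-F\|\lesssim\|\hat\eta-\eta\|+\|\hat g-g\|+P(\hat d\ne d)^{1/2}=o_P(1).$$
Given the training sample, $\sqrt n(P_n-P)(\hat F-F)$ has mean zero and variance at most $\|\hat F-F\|^2$. It is therefore $o_P(1)$ by Chebyshev's inequality. By (5), the right side of (6) is then $(P_n-P)(F-\psi S)+o_P(n^{-1/2})$. The central limit theorem and Slutsky's lemma finish the proof. ∎

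The same proof covers cross-fitting with a fixed number of equal folds: pool the numerator and denominator of (2), and bound the right side of (6) fold by fold. Under the hypotheses for normality, $P_n(\hat F-\hat\psi S)^2/(P_nS)^2$ is consistent for $\sigma^2$, because $\hat F$ and $F$ are bounded, $P_n|\hat F-F|=o_P(1)$, and $\hat\psi\to\psi$ in probability.
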